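# A Short Proof of the Céa Estimate for Parametric $p$-Laplace Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs* bounds the error of an approximate solution to a parametric $p$-Laplace problem by an optimization error and a best approximation error. The ansatz class may be non-linear. We prove this theorem by integrating two point-wise inequalities, treating all $p\in(1,\infty)$ at once. The proof needs no natural distance, no regularization and no a priori bound on the approximate solution. For $p<2$, the printed statement omits a bound on the optimization error that its proof assumes. We show that it is false without such a bound, and prove a version valid for every approximate solution.

## 1 Introduction

The Deep Ritz Method approximates the solution of an elliptic PDE by minimizing an energy over a class of neural networks. Such a class is not a vector space, so its error analysis rests on comparing energies. For the parametric $p$-Laplacian, this comparison is Theorem 1 of the paper named in the abstract, cited below as [BCD]. That theorem turns approximation rates for neural networks into error rates for any scheme that nearly minimizes the energy.

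The proof in [BCD] quotes inequalities for the so-called natural distance and estimates integrals of a singular Hessian along segments. It then regularizes the energy to justify a Taylor expansion, converts the natural distance into a Sobolev semi-norm, and bounds the approximate solution by coercivity. Finally, the argument is repeated with parameters. None of these steps is needed.

This note contributes the following:

- We give a self-contained proof consisting of one elementary lemma and its integral. Besides calculus, it uses the inequalities of Hölder and Minkowski. The Poincaré–Wirtinger inequality enters once, to express the constant through the data.
- The proof has no case distinction in $p$ and covers optimization errors of any size. Examples show that the exponents obtained are optimal.

### 1.1 Main Result and Related Work

Let $\Omega\subseteq\mathbb R^{d_\Omega}$ be the physical domain, $\mathcal P\subseteq\mathbb R^{d_{\mathcal P}}$ the parameter space, and $Q:=\mathcal P\times\Omega$. We write $\|\cdot\|_q$ for the $L^q(Q)$-norm of a function or a vector field. On the space $\boldsymbol{\mathcal U}:=L^p(\mathcal P,W^{1,p}(\Omega))$, which contains $W^{1,p}(Q)$, consider the energy

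$$\mathcal E(\boldsymbol w):=\frac1p\int_Q|\nabla_x\boldsymbol w|^p-\int_Q\boldsymbol f\,\boldsymbol w .$$

A function $\boldsymbol u^*\in\boldsymbol{\mathcal U}$ is a weak solution of the parametric $p$-Laplace problem with homogeneous Neumann conditions if it satisfies the Euler–Lagrange equation

$$\int_Q|\nabla_x\boldsymbol u^*|^{p-2}\nabla_x\boldsymbol u^*\cdot\nabla_x\boldsymbol w=\int_Q\boldsymbol f\,\boldsymbol w\qquad\text{for all }\boldsymbol w\in\boldsymbol{\mathcal U}.\tag{1}$$

Throughout, we put

$$s:=\min\{p,2\},\qquad r:=\max\{p,2\}.$$

**Theorem 1.** *Let $\Omega$ be a bounded Lipschitz domain, $\mathcal P$ an open set and $p\in(1,\infty)$. Suppose that $\boldsymbol f\in L^{p'}(Q)$ satisfies $\int_\Omega\boldsymbol f(\boldsymbol\tau,x)\,\mathrm dx=0$ for a.e. $\boldsymbol\tau\in\mathcal P$, and that $\boldsymbol u^*\in\boldsymbol{\mathcal U}$ solves (1). Given any set $M\subseteq\boldsymbol{\mathcal U}$ with $0\in M$ and any $\boldsymbol v\in M$, define*

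$$R:=\|\nabla_x\boldsymbol u^*\|_p,\qquad \tilde M:=\{\boldsymbol w\in M\mid\|\nabla_x\boldsymbol w\|_p\le2R\},$$

$$\eta:=\inf_{\boldsymbol w\in\tilde M}\|\nabla_x\boldsymbol w-\nabla_x\boldsymbol u^*\|_p,\qquad\delta:=\mathcal E(\boldsymbol v)-\inf_{\tilde M}\mathcal E,\qquad\delta_+:=\max\{\delta,0\}.$$

*Then $R^{p-1}\le c(p,\Omega)\|\boldsymbol f\|_{p'}$ and*

$$\|\nabla_x\boldsymbol v-\nabla_x\boldsymbol u^*\|_p\le c(p)\Big(\delta_+^{1/p}+R^{1-p/r}\,\delta_+^{1/r}+R^{1-s/r}\,\eta^{s/r}\Big).\tag{2}$$

*In particular, with a constant $C$ that depends only on $p$, $\Omega$ and $\|\boldsymbol f\|_{p'}$,*

$$\|\nabla_x\boldsymbol v-\nabla_x\boldsymbol u^*\|_p\le C\begin{cases}\delta_+^{1/p}+\eta^{2/p}&\text{if }p\ge2,\\[2pt]\delta_+^{1/2}+\eta^{p/2}&\text{if }p<2\text{ and }\delta\le1.\end{cases}\tag{3}$$

**Comparison with the Printed Statement.** Estimate (3) is Theorem 1 of [BCD], with two corrections that are forced when $p<2$.

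First, the condition $\delta\le1$ is absent from the printed statement, although [BCD] assumes it at the end of the proof of its Theorem 8. Without a bound on $\delta$, the statement is false (Example 1). Estimate (2) supplies the missing term $\delta_+^{1/p}$ and needs no such bound.

Second, $\delta$ can be negative (Example 2), in which case the printed $\delta^{1/2}$ is undefined. We therefore use $\delta_+$.

If $p\ge2$ or $\boldsymbol v\in\tilde M$, neither correction is needed and we recover the statement exactly as printed (Remark 3).

**Related Work** The natural distance approach of [BCD] also appears in Kaltenbach & Zeinhofer (2022). It follows Diening & Kreuzer (2008) and descends from the quasi-norms of Barrett & Liu (1993). For finite elements, the idea of comparing energies to obtain the exponents $2/p$ and $p/2$ goes back to Tyukhtin (1982) and Chow (1989). We use the same comparison. We also use the classical identity between the energy gap and an integrated Bregman divergence; see Gazca-Orozco (2026) for a recent account.

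Bounds for Bregman divergences of norm powers are due to Xu & Roach (1991), with a simpler proof by Sprung (2018). They offer another route to Theorem 1, but require the moduli of convexity and smoothness of vector-valued $L^p$ as input.

The closest predecessor of our argument is inequality (2.19) of Pinchover, Tertikas & Tintarev (2008). It states that the divergence $D(a,h)$ defined in (4) below is comparable to $|h|^2(|a|+|h|)^{p-2}$. They prove it by scaling and by inspecting small and large $h$, and our Lemma 2 uses their method. Hanche-Olsen (2006) proves the qualitative uniform convexity of $L^p$ in a similar way. Scalar bounds of the type (5) are central in Adil et al. (2019).

Lemma 2 could be deduced from their (2.19), so we do not claim it as a new inequality. The simplification lies in its form. For $p<2$, the usual lower bound carries a weight that depends on the approximate solution, and this weight must be removed after integration by an a priori bound or an absorption argument. In (6), we solve for $|h|$ *before* integrating. The remaining weight involves only the exact solution, and one computation covers every $p$.

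**Notation** We write $A\lesssim B$ if $A\le cB$ with $c>0$ depending only on $p$, and $A\sim B$ if $A\lesssim B\lesssim A$. The Euclidean norm is $|\cdot|$, and $p':=p/(p-1)$. By convention, $0^0=1$, and $|a|^{p-2}a=0$ for $a=0$.

## 2 Proof of the Main Result

We first prove two inequalities for vectors and then integrate them over $Q$.

### 2.1 Proof of the Point-Wise Estimate

For $a,h\in\mathbb R^d$, define

$$D(a,h):=\tfrac1p|a+h|^p-\tfrac1p|a|^p-|a|^{p-2}a\cdot h.\tag{4}$$

This is the height of the strictly convex function $\frac1p|\cdot|^p$ above its tangent plane at $a$. Hence $D(a,h)>0$ for $h\ne0$.

**Lemma 2.** *For all $d\in\mathbb N$ and $a,h\in\mathbb R^d$, the number $D=D(a,h)$ satisfies*

$$D\lesssim|h|^p+|a|^{p-s}\,|h|^s,\tag{5}$$

$$|h|\lesssim D^{1/p}+|a|^{1-p/r}\,D^{1/r}.\tag{6}$$

*Proof.* If $a=0$, then $D=|h|^p/p$ and both claims hold. Let $a\neq0$. Both inequalities are homogeneous in $(a,h)$ and involve only $|a|$, $|h|$ and $a\cdot h$. So we may assume that $a=(1,0)$ and $h\in\mathbb R^2$, which leaves $p$ as the only parameter.

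The function $\frac1p|\cdot|^p$ is smooth near $(1,0)$, and its Hessian at that point is the positive definite matrix $\operatorname{diag}(p-1,1)$. By Taylor's theorem, there is $\varepsilon=\varepsilon(p)\in(0,1)$ such that $D\sim|h|^2$ for $|h|\le\varepsilon$. Since $s\le2\le r$, this gives $|h|^r\lesssim D\lesssim|h|^s$. Thus, for $|h|\le\varepsilon$, (5) and (6) hold with their second terms alone.

On $\{|h|\ge\varepsilon\}$, the quotient $D/|h|^p$ is continuous and positive, and it tends to $1/p$ as $|h|\to\infty$. Hence $D\sim|h|^p$ there, and (5) and (6) hold with their first terms alone. $\square$

### 2.2 Proof of the Parametric Estimate

*Proof of Theorem 1.* For $\boldsymbol w\in\boldsymbol{\mathcal U}$, put $a:=\nabla_x\boldsymbol u^*$, $h:=\nabla_x\boldsymbol w-\nabla_x\boldsymbol u^*$ and $e(\boldsymbol w):=\|h\|_p$. Testing (1) with $\boldsymbol w-\boldsymbol u^*$ gives

$$G(\boldsymbol w):=\mathcal E(\boldsymbol w)-\mathcal E(\boldsymbol u^*)=\int_QD(a,h)\ge0.\tag{7}$$

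Integrate (5), and take the $L^p(Q)$-norm of (6). To the mixed terms, apply Hölder's inequality

$$\int_Q|a|^{p(1-\theta)}g^\theta\le R^{p(1-\theta)}\Big(\int_Qg\Big)^\theta\qquad(g\ge0,\ 0<\theta\le1)$$

with $(g,\theta)=(|h|^p,s/p)$ and $(g,\theta)=(D(a,h),p/r)$, respectively. This yields

$$G(\boldsymbol w)\lesssim e(\boldsymbol w)^p+R^{p-s}\,e(\boldsymbol w)^s,\tag{8}$$

$$e(\boldsymbol w)\lesssim G(\boldsymbol w)^{1/p}+R^{1-p/r}\,G(\boldsymbol w)^{1/r}.\tag{9}$$

Since $0\in\tilde M$, we have $\eta\le e(0)=R$. Taking the infimum over $\tilde M$ in (8), we find

$$G(\boldsymbol v)=\delta+\inf_{\tilde M}G\lesssim\delta_++\eta^p+R^{p-s}\eta^s\le\delta_++2R^{p-s}\eta^s.$$

Insert this into (9). Since $t\mapsto t^{1/p}$ and $t\mapsto t^{1/r}$ are subadditive,

$$e(\boldsymbol v)\lesssim\delta_+^{1/p}+R^{1-p/r}\delta_+^{1/r}+R^{1-s/p}\eta^{s/p}+R^{1-s/r}\eta^{s/r}.$$

The third term is at most the fourth, because $\eta\le R$ and $s/p\ge s/r$. This proves (2).

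It remains to bound $R$. Let $\bar{\boldsymbol u}(\boldsymbol\tau)$ be the mean of $\boldsymbol u^*(\boldsymbol\tau,\cdot)$ over $\Omega$. The Poincaré–Wirtinger inequality on $\Omega$, applied for a.e. $\boldsymbol\tau$, gives $\|\boldsymbol u^*-\bar{\boldsymbol u}\|_p\le c(p,\Omega)R$. Testing (1) with $\boldsymbol u^*$ and using that $\boldsymbol f(\boldsymbol\tau,\cdot)$ has mean zero, we obtain

$$R^p=\int_Q\boldsymbol f\,(\boldsymbol u^*-\bar{\boldsymbol u})\le c(p,\Omega)\,\|\boldsymbol f\|_{p'}\,R,$$

which is the asserted bound. Now (3) follows from (2): the exponents of $R$ are non-negative, and $\delta_+^{1/p}\le\delta_+^{1/2}$ if $p<2$ and $\delta\le1$. $\square$

This completes the proof. The rest of the note concerns the scope of the statement.

**Remark 3** (When No Correction Is Needed)**.** If $\boldsymbol v\in\tilde M$, then $\delta\ge0$ and $e(\boldsymbol v)\le3R$. The latter bound gives the second line of (3) for $\delta>1$ as well.

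If $p\ge2$ and $\boldsymbol v\notin\tilde M$, put $t:=\|\nabla_x\boldsymbol v\|_p>2R$. By (1), Hölder's inequality and $2^{p-1}\ge p$,

$$\mathcal E(\boldsymbol v)\ge t^p/p-R^{p-1}t\ge0=\mathcal E(0).$$

So $\delta\ge0$ for every $\boldsymbol v\in M$ when $p\ge2$.

**Remark 4** (Other Settings)**.** The proof of (2) uses the PDE only through (7), and it does not use the product structure of $Q$. Hence (2) also holds without parameters, for homogeneous Dirichlet conditions and for parameter-dependent domains, provided $M$ lies in the corresponding energy space. The argument does not give an explicit value of $c(p)$, but it shows that $c(p)$ is independent of $d_\Omega$ and $d_{\mathcal P}$.

## 3 Examples

All three examples use the same data. Let $\mathcal P=(0,1)$ and $\Omega=(0,4)$. Let $\sigma$ be the piecewise affine interpolant of the values $0,0,1,1,0$ at $x=0,1,2,3,4$. Integration by parts shows that

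$$\boldsymbol u^*(\boldsymbol\tau,x):=\int_0^x\sigma^{1/(p-1)}$$

solves (1) for the mean-free right-hand side $\boldsymbol f:=-\sigma'$. For $t>0$, we perturb the gradient on an interval where it equals $0$, or on one where it equals $1$:

$$\boldsymbol y_t:=\boldsymbol u^*+t\int_0^x\mathbf 1_{(0,1)},\qquad\boldsymbol z_t:=\boldsymbol u^*+t\int_0^x\mathbf 1_{(2,3)}.$$

Then $e(\boldsymbol y_t)=e(\boldsymbol z_t)=t$, and (7) gives

$$G(\boldsymbol y_t)=\frac{t^p}p,\qquad G(\boldsymbol z_t)=\frac{(1+t)^p-1-pt}p.$$

In particular, $G(\boldsymbol z_t)\sim t^2$ for $t\le1$.

**Example 1** (Large Optimization Errors)**.** Let $p<2$, $M=\{0,\boldsymbol u^*,\boldsymbol y_t\}$ and $\boldsymbol v=\boldsymbol y_t$. Then $\eta=0$ and $\delta=t^p/p$. Without a bound on $\delta$, the second line of (3) would give $t\le Ct^{p/2}$ for all $t>0$, which fails as $t\to\infty$. So the term $\delta_+^{1/p}$ in (2) is necessary.

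**Example 2** (Negative Optimization Errors)**.** Let $p<2$. Since $2^{p-1}<p$, there is $\lambda>2$ with $\lambda^{p-1}<p$. For $M=\{0,\lambda\boldsymbol u^*\}$ and $\boldsymbol v=\lambda\boldsymbol u^*$, we have $\tilde M=\{0\}$ and $\delta=(\lambda^p/p-\lambda)R^p<0$.

**Example 3** (Optimality of the Exponents)**.** Let $t\to0$. First take $M=\{0,\boldsymbol u^*,\boldsymbol v\}$, with $\boldsymbol v=\boldsymbol y_t$ if $p\ge2$ and $\boldsymbol v=\boldsymbol z_t$ if $p<2$. Then $\eta=0$ and $e(\boldsymbol v)\sim\delta^{1/r}$.

Next, choose $t'\sim t^{2/p}$ with $G(\boldsymbol y_{t'})=G(\boldsymbol z_t)$, and take $M=\{0,\boldsymbol y_{t'},\boldsymbol z_t\}$. For small $t$, we have $\tilde M=M$ and $\eta=\min\{t,t'\}$. Both non-zero elements minimize $\mathcal E$ over $M$, so both have $\delta=0$. Their errors satisfy

$$e(\boldsymbol y_{t'})\sim t^{2/p}\ge\eta^{2/p},\qquad e(\boldsymbol z_t)\sim(t')^{p/2}\ge\eta^{p/2}.$$

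Hence, for general ansatz classes, none of the four exponents in (3) can be increased.

## References

[BCD] *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs.* Manuscript.

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. arXiv:1901.06764, 2019.

J. W. Barrett and W. B. Liu. Finite element approximation of the $p$-Laplacian. *Math. Comp.*, 61:523–537, 1993.

S.-S. Chow. Finite element error estimates for non-linear elliptic equations of monotone type. *Numer. Math.*, 54:373–393, 1989.

L. Diening and C. Kreuzer. Linear convergence of an adaptive finite element method for the $p$-Laplacian equation. *SIAM J. Numer. Anal.*, 46:614–638, 2008.

P. A. Gazca-Orozco. Bregman divergences and error control via convex duality. arXiv:2606.05088, 2026.

H. Hanche-Olsen. On the uniform convexity of $L^p$. *Proc. Amer. Math. Soc.*, 134:2359–2362, 2006. arXiv:math/0502021.

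A. Kaltenbach and M. Zeinhofer. The Deep Ritz Method for parametric $p$-Dirichlet problems. arXiv:2207.01894, 2022.

Y. Pinchover, A. Tertikas, and K. Tintarev. A Liouville-type theorem for the $p$-Laplacian with potential term. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 25:357–368, 2008. Equation number as in arXiv:math/0609126.

B. Sprung. Upper and lower bounds for the Bregman divergence. arXiv:1808.00772, 2018.

V. B. Tyukhtin. The rate of convergence of approximation methods for solving one-sided variational problems (in Russian). *Vestnik Leningrad. Univ. Mat. Mekh. Astronom.*, 1982.

Z.-B. Xu and G. F. Roach. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *J. Math. Anal. Appl.*, 157:189–210, 1991.
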